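# The worst-case overfit of greedy classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to absolute constants, the worst-case expected overfit of the classification tree grown by greedy minimization of the empirical error. There are two labels, $l$ training points and $d$ real features, and the search stops after $k$ splits or when no split lowers the error. For $d\ge2$ the answer is $\min\{\sqrt{k\log d/l},\,1\}$. This is the VC rate, so in the worst case greediness gives no protection against overfit. For $d=1$ the answer is $\min\{\sqrt{k/l},\,l^{-1/3}\}$, because under every distribution the search stops by itself after an expected $O(l^{1/3})$ splits. The distributions in the lower bounds depend on $l$, $k$ and $d$.

*Key words and phrases.* Overfit, greedy search, classification trees, lower bounds, records of random walks.

## 1 Introduction

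### 1.1 The problem setup

I use the notation of Gat [1]. The training set $\mathcal S$ consists of $l$ iid pairs $(X_i,Y_i)$ with distribution $\mathbf P$ on $\mathbb R^d\times\{-1,1\}$. An algorithm $M$ returns a classifier $c^M$ with error indicator $f^M$. Its overfit is the expected error rate less the empirical one,
$$\Delta=\mathbf E_{\mathbf P-\mathcal S}f^M .$$
Throughout, $C$ and $\kappa$ are positive absolute constants whose values may change between occurrences.

### 1.2 The greedy tree algorithm

A classification tree (CT) partitions $\mathbb R^d$ into leaves, each of which predicts the majority label of its training points. A split divides a leaf by a condition $x_j\le t$. Its *gain* is the number of training errors that it removes. From now on $M$ is the greedy algorithm of [1, sec. 10], with a budget of $k$ splits, $1\le k\le\infty$, and with the stopping rule made explicit:

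- **Initialization**: Start with a single leaf.
- **Search**: Among all splits of all leaves, find one with the largest gain.
- **Stopping condition**: If this gain is 0, or if $k$ splits have been made, output the tree.
- **Loop**: Otherwise make the split and return to **Search**.

Ties, including the position of a threshold between two training points, are resolved by any measurable rule. The results hold for every such rule.

### 1.3 The results

The argument of [1] is that a narrow search should overfit less than the VC bound for its range suggests. That paper derives upper confidence bounds (UCBs) on this principle and leaves their sharpness open. For greedy CTs, the worst-case question has the following answer. Put
$$\rho=\begin{cases}\min\{\sqrt{k/l},\ l^{-1/3}\}, & d=1,\\[2pt] \min\{\sqrt{k\log d/l},\ 1\}, & d\ge2.\end{cases}$$

**Theorem 1** *For all $l$, $k$ and $d$:*

*(a) Every distribution satisfies $\mathbf E\Delta^2\le C\rho^2$.*

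*(b) There is a distribution, depending only on $l$, $k$ and $d$, under which $X$ has a density and $\mathbf E\Delta\ge\kappa\rho$.*

**Theorem 2** *Let $k=\infty$. The supremum over distributions of the expected number of leaves is of order $l^{1/3}$ when $d=1$, and of order $l$ when $d\ge2$.*

Section 7 extends the lower bound to binary features, provided that $d\ge\max\{2,4\log_2\min(k,l)\}$.

Theorem 1 also limits bounds that depend on the data. By the Cauchy–Schwarz inequality, its two parts give $\mathbf P(\Delta\ge\kappa\rho)\ge\kappa$ for the distribution in (b). So any distribution-free UCB of level $1-\delta$, with $\delta$ below an absolute constant, must exceed the empirical error by $\kappa\rho$ with probability bounded away from 0.

For comparison, take the procedure of [1, sec. 10] with the Hoeffding bound and $\delta\le e^{-2}$. It charges at least $\sqrt l$ offspring for each split, so its width after $K$ splits is at least $\sqrt{K\log l/(4l)}$. Lemma 2 below replaces $\log l$ by a multiple of $\log 2d$, without reference to the search. For $d\ge2$, no analysis of the search can do better than this in the worst case.

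Bounds based on the search go back to [2] and [3]. The view that limited search protects against overfit appears in [4], and is tested experimentally for trees in [5]. That the error criterion can stall was observed in [6]. The lower bounds for greedy trees in [7] and [8] concern signal that the search misses, rather than overfit. The cancellation used in Section 6 is a form of the parity device familiar from such examples. The worst-case overfit of a fixed histogram is treated in [9], and the work here lies in making a search that tends to stall build the cells. The VC dimension of CTs is bounded by $O(k\log kd)$ in [10]. The slightly sharper count in Section 3 is elementary, and I do not claim it as new. The exponent $1/3$ also governs the number of pieces in monotone regression [11], although no shape assumption is made here. I know of no earlier version of Theorem 1(b) or Theorem 2.

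## 2 Label sums

This section fixes notation and collects three standard estimates.

For $B\subset\mathbb R^d$, let $N(B)$ be the number of training points in $B$, and $W(B)$ the sum of their labels. Write $\nu=\mathbf EN$, $\mu=\mathbf EW$ and $\xi=W-\mu$. Then
$$\Delta=\frac1{2l}\int c^M\,d\xi. \tag{1}$$
A leaf $B$ makes $(N(B)-|W(B)|)/2$ errors. Hence the gain of splitting it by $x_j\le t$ is
$$\operatorname{dist}\big(W(B\cap\{x_j\le t\}),\ [0,W(B)]\big), \tag{2}$$
where $[0,w]$ is the interval with endpoints $0$ and $w$, in either order. The same expression with $\mu$ in place of $W$ is the *population gain*. The two differ by at most $2\Xi(B)$, where
$$\Xi(B)=\max_j\sup_{t\le\infty}|\xi(B\cap\{x_j\le t\})| .$$

**Lemma 1** *(a) For $u>0$,*
$$\mathbf P(\Xi(B)\ge u)\le Cd\exp\big(-\kappa u^2/(\nu(B)+u)\big).$$
*In particular, $\mathbf E\,\Xi(B)^2\le C\nu(B)$ if $d=1$ and $\nu(B)\ge1$.*

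*(b) If $R$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$, and $\mathbf ER^2=m\ge1$, then $\mathbf E|R|\ge\sqrt m/2$.*

*(c) If $R_1,\dots,R_r$ are independent sums of $n\ge1$ fair signs, then*
$$\mathbf E\max(0,R_1,\dots,R_r)\ge\kappa\min\{n,\sqrt{n\log 2r}\}.$$

**Proof:** (a) Treat each label separately. By Bernstein's inequality, the number $n$ of points of $B$ with that label is within $u/4$ of its mean, except with a probability of the stated form. Given $n$, apply to each coordinate the inequality $\mathbf P(\sup|F_n-F|\ge x)\le2e^{-2nx^2}$ for empirical distribution functions [12], with $nx=u/4$.

(b) We have $\mathbf ER^4\le m+3m^2\le4m^2$. Hölder's inequality gives $(\mathbf ER^2)^3\le(\mathbf E|R|)^2\,\mathbf ER^4$.

(c) Divide each sum into $s=\min\{n,\lfloor\log_22r\rfloor\}$ blocks of length at least $\lfloor n/s\rfloor$. Write each block sum as a fair sign times an independent modulus. With probability $1-(1-2^{-s})^r\ge1-e^{-1/2}$, some $R_j$ has all its $s$ signs positive. By (b), the first such $R_j$ has conditional mean at least $s\sqrt{\lfloor n/s\rfloor}/2$. □

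## 3 A bound for all classification trees

The bound of this section does not depend on how the tree is found.

**Lemma 2** *Let an algorithm return a CT with a random number $L$ of leaves. With probability at least $1-\delta$,*
$$l\Delta^2\le C\big(L\log2d+\log(1/\delta)\big).$$
*Consequently $l\,\mathbf E\Delta^2\le C\log(2d)\,\mathbf EL$.*

**Proof:** Consider a tree with $j$ leaves acting on $n$ given points. Its predictions are determined by its shape, the coordinates of its splits, its labels, and the number of points in each leaf. Indeed, these numbers tell how many points go left at each split. There are therefore at most $(8d)^j\binom{n+j}{j}$ patterns. Shattering requires $2^{n/j}\le8ed(1+n/j)$, so the VC dimension is at most $Cj\log2d$.

Over a class of VC dimension $v$, the supremum of the absolute overfit has mean at most $C\sqrt{v/l}$. It exceeds its mean by $x$ with probability at most $e^{-2lx^2}$ (see [13]). Take $lx^2=j+\log(1/\delta)$ and sum over $j$. Integrating the tail gives the second statement. □

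This proves Theorem 1(a) for $d\ge2$.

## 4 Alternating records of a random walk

This section bounds the number of times that a walk with arbitrary drift can pass between its running maximum and its running minimum.

**Definition 1** *Let $w$ be a real function on $\mathcal T\subset\mathbb R$. A point $t\in\mathcal T$ is an upper record if $w(t)\ge w(t')$ for all $t'\le t$ in $\mathcal T$. Lower records are defined symmetrically. A zigzag is a sequence $t_1<\dots<t_n$ of alternately upper and lower records with $w(t_j)\ne w(t_{j+1})$. The length of the longest zigzag is $\zeta(w)$.*

Take a Poisson process of rate 1 on $[0,\infty)$. Give its points independent labels $\pm1$, with probabilities that may depend on position in any measurable way. Let $V(t)$ be the sum of the labels in $[0,t]$. Records and zigzags will refer to the restriction of $V$ to a fixed finite set $\mathcal T\subset[0,l]$. Let $r(t)$ be the range, maximum less minimum, of $V$ on $\mathcal T\cap[0,t]$.

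The idea is as follows. Crossing a range $b$ uses at least $b$ points, and their noise tends to enlarge the range by $\sqrt b$. So about $\min\{\sqrt b,\,l/b\}$ crossings are possible before the range doubles, and this is largest at $b=l^{2/3}$. The drift can, however, place a record far in the tail of the noise, where the enlargement is smaller. The next lemma controls this effect.

**Lemma 3** *Let $D$ be the sum of the labels in an interval of length $b$, and let $1\le z\le\sqrt b/9$. For every $x$,*
$$\mathbf P(D\ge x)\le e^{12z}\,\mathbf P\big(D\ge x+\sqrt{b/2}\big)+2e^{-z^2/3}.$$

**Proof:** $D$ is a difference of two independent Poisson variables. One of them, $\Pi$, has mean $\lambda\ge b/2$. Condition on the other. Let $p$ be the mass function of $\Pi$, and put $s=\lceil\sqrt\lambda\rceil\le2\sqrt\lambda$.

Note that $3z\sqrt\lambda\le\lambda/2$. For $|i-\lambda|\le3z\sqrt\lambda$ we therefore have
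$$|\log(p(i)/p(i-1))|=|\log(\lambda/i)|\le6z/\sqrt\lambda .$$
Hence $p(n)\le e^{12z}p(n\pm s)$ whenever $|n-\lambda|\le z\sqrt\lambda$. Choose the sign that increases $D$, and sum over those $n$ in this range for which $D\ge x$. By the Chernoff bound, the values outside the range have total probability at most $2e^{-z^2/3}$. □

The intervals $I_j=[jb,(j+1)b)$ are the *blocks of scale $b$*. A block is *active* if it contains an upper record $t$ with $r(t)\le4b$.

**Lemma 4** *If $b\le l$ and $1\le z\le\sqrt b/9$, the expected number of active blocks of scale $b$ is at most*
$$C\sqrt b\,e^{12z}+C(l/b)e^{-z^2/3}.$$

**Proof:** Set aside the first block that meets $\mathcal T$ and the block after it. Let $m_j$ and $r_j$ be the maximum and the range of $V$ on $\mathcal T\cap(I_0\cup\dots\cup I_j)$. For every remaining block that meets $\mathcal T$, put
$$\Gamma_j=\max_{\mathcal T\cap I_j}V-m_{j-2}.$$
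If $I_j$ is active, then $\Gamma_j\ge0$ and $r_{j-2}\le4b$.

Let $D$ be the sum of the labels in $I_{j-1}$. Both $\Gamma_j-D$ and $r_{j-2}$ depend only on points outside $I_{j-1}$. Conditioning on those points and using Lemma 3,
$$\mathbf P(I_j\text{ active})\le e^{12z}\,\mathbf P\big(\Gamma_j\ge\sqrt{b/2},\ r_{j-2}\le4b\big)+2e^{-z^2/3}.$$
On the event on the right, $r_j\ge r_{j-2}+\sqrt{b/2}$. Since the range never decreases, this event occurs for at most $4\sqrt{2b}+1$ indices of each parity. Now sum over the at most $2l/b$ blocks that meet $\mathcal T$. □

**Lemma 5** $\mathbf E\,\zeta(V|_{\mathcal T})\le Cl^{1/3}$.

**Proof:** Let $N$ be the number of points in $[0,l]$. Since $\zeta\le N+1$, we may assume that $l$ is large. Use the scales $b_i=2^{-i}l^{2/3}$ for $0\le i\le q$, where $q$ is the first index with $b_q\le l^{1/6}$. Let $Q_i$ be the number of active blocks of scale $b_i$. Apply Lemma 4 with $z=\sqrt{6(i+1)}$, which is $O(\sqrt{\log l})$. As $l/b_i=2^{3i/2}\sqrt{b_i}$, it gives
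$$\mathbf EQ_i\le C\sqrt{b_i}\;e^{12\sqrt{6(i+1)}}. \tag{3}$$

Except with probability $Cl\exp(-\kappa l^{1/6})$, every block of every scale $b_i$ that meets $[0,l]$ holds at most $2b_i$ points. By Cauchy–Schwarz, the exceptional event contributes $O(1)$ to $\mathbf E\zeta$. Assume that it does not occur.

Take a zigzag, and consider its upper records other than the last. From such a record $t$, the walk falls by at least $\max\{r(t),1\}$ before the next upper record of the zigzag. At least that many points therefore lie between the two. This gives three counts:

- At most $N/(4b_0)$ of these records have $r(t)>4b_0$.
- Those with $2b_i<r(t)\le4b_i$ lie in distinct active blocks of scale $b_i$.
- Those with $r(t)\le2b_q$ lie in active blocks of scale $b_q$, at most $2b_q+1$ in each.

Hence
$$\mathbf E\zeta\le C\Big(l^{1/3}+\sum_{i\le q}\mathbf EQ_i+b_q\mathbf EQ_q\Big).$$
By (3), the sum is at most $Cl^{1/3}\sum_i2^{-i/2}e^{12\sqrt{6(i+1)}}\le Cl^{1/3}$. The last term is at most $Cl^{1/4}e^{C\sqrt{\log l}}\le Cl^{1/3}$. □

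## 5 Application to a classification tree with one feature

Let $d=1$. Write $W(t)$, $\mu(t)$ and $\xi(t)$ for the values on $(-\infty,t]$. The thresholds of the tree are called *cuts*. By (2), a cut at $t$ in the leaf $(u,v]$ gains the distance from $W(t)$ to the interval between $W(u)$ and $W(v)$.

### 5.1 The position of the cuts

Call a cut a *peak* if the leaves on its left and right have positive and negative label sums respectively. In the opposite case call it a *valley*.

**Lemma 6** *At every stage of the search, the cuts are alternately peaks and valleys, and each is the corresponding extremum of $W$ on its two adjacent leaves. Let $t^*$ be the first cut made. A peak $t\le t^*$ maximizes $W$ on $[-\infty,t]$ and has $W(t)>0$. A peak $t\ge t^*$ maximizes $W$ on $[t,\infty]$ and has $W(t)>W(\infty)$. The symmetric statements hold for valleys.*

**Proof:** The first cut is a global extremum of $W$, strictly outside $[0,W(\infty)]$.

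Suppose that the statement holds and that the leftmost cut $v$ is a peak. A best split of $(-\infty,v]$ with positive gain is then at a minimizer $t$ of $W$ on this leaf, and $W(t)<0$. Thus $t$ is a valley with the required properties. On $[t,v]$, both extremes of $W$ are at the endpoints, so the new inner leaf is never split. The other cases are symmetric. □

### 5.2 The upper bound

By Lemma 6, the cuts up to $t^*$ form a zigzag of $W$. The cuts from $t^*$ on, read from the right, give a zigzag for the sample $(-X_i,Y_i)$. To prove $\mathbf EL\le Cl^{1/3}$, it is therefore enough to show that $\mathbf E\zeta(W)\le Cl^{1/3}$ for every $\mathbf P$.

The value of $\zeta(W)$ depends only on the order of the $X_i$, their ties and their labels. Truncating at $\pm n$ and rounding to multiples of $1/n$ preserves these for all large $n$. By Fatou's lemma, we may assume that $X$ has finite support.

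Let $F$ be the distribution function of $X$, and write $X_i=F^{-1}(U_i/l)$ with $U_i$ uniform on $(0,l)$. Then $W(x)$ is the sum of the labels with $U_i\le lF(x)$. So we are considering the walk of the $U_i$ on a fixed finite subset of $[0,l]$.

The part of a zigzag that lies in one half of $[0,l]$ is a zigzag of the walk restricted to that half. The longest such zigzag depends only on the labelled points in that half. If $\Pi$ and $\Pi'$ are independent Poisson variables with mean $l/2$, the number of these points equals $j$ with probability
$$\mathbf P(\Pi=j)\,\frac{\mathbf P(\Pi'=l-j)}{\mathbf P(\Pi+\Pi'=l)}\le C\,\mathbf P(\Pi=j),$$
by Stirling's formula. Given their number, the points have the same law as in the Poisson model. Lemma 5 thus bounds the contribution of each half by $Cl^{1/3}$.

We conclude that $\mathbf EL\le\min\{k+1,\,Cl^{1/3}\}$. Lemma 2 now gives Theorem 1(a) for $d=1$.

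### 5.3 The lower bound

With fair labels independent of $X$, Lemma 1(b) gives $\mathbf E\Delta\ge1/(4\sqrt l)$. This settles bounded $l$, so assume that $l$ is large. For a small absolute constant $\varepsilon$, put
$$J=\min\{k,\lfloor\varepsilon l^{1/3}\rfloor\},\qquad m=\frac l{4J+1},\qquad h_j=m\Big(1+\frac jJ\Big),\qquad\sigma_j=(-1)^{j+1}.$$
Let $X$ be uniform on $[0,l]$, and divide this interval into $J$ consecutive *pieces*. Piece $j$ consists of

- a *ramp* of length $h_j$ with label $\sigma_j$,
- a *plateau* of length $m$ with fair labels,
- a ramp of length $h_j$ with label $-\sigma_j$.

The lengths add up to $l$. On piece $j$, the function $\sigma_j\mu$ rises from 0 to $h_j$, stays there, and returns to 0.

Let $A$ be the event $\sup_t|\xi(t)|<m/2$. By Lemma 1(a), $\mathbf P(A^c)\le C\exp(-\kappa l^{1/3})$.

Let $B_j$ be the event that the maximum of $\sigma_jW$ on piece $j$ exceeds all values of $\sigma_jW$ on earlier pieces. Let $B_{J+1}$ be the sure event. To bound $\mathbf P(B_j^c)$, let $K_s$ be the union of the pieces $i$ with $j-2^{s+1}<i\le j$. Its length is at most $10m2^s$. Since $h_j-h_i=(j-i)m/J$, the event $B_j$ holds if $2\Xi(K_s)<2^sm/J$ for all $s\ge0$. Chebyshev's inequality gives
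$$\mathbf P(B_j^c)\le\sum_{s\ge0}\frac{Cm2^s}{(2^sm/J)^2}\le\frac{CJ^2}m\le C\varepsilon^3. \tag{4}$$

**Lemma 7** *On $A$, each piece contains at most one cut, and no leaf of the output has a split of positive gain. On $A\cap B_j\cap B_{j+1}$, piece $j$ contains a cut that maximizes $\sigma_jW$ over the piece. This cut is a peak for odd $j$ and a valley for even $j$.*

**Proof:** On $A$, every ramp contains a training point. Take $j$ odd; the even case is symmetric.

By Lemma 6, a valley has $W<\max\{0,W(\infty)\}<m/2$, so it is not on plateau $j$. Also, the nearest training points on its left and right have labels $-1$ and $+1$. This excludes both ramps of piece $j$, because each has the same label as the adjoining ramp of the neighboring piece, if there is one. So piece $j$ contains no valley, and by alternation it contains at most one cut.

This applies at every stage, even if the search is continued past its budget. Since $J\le k$, no split of positive gain can remain in the output.

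Now assume $B_j$ and $B_{j+1}$ as well. Let $t$ maximize $W$ on piece $j$, and let $(u,v]$ be its leaf. All values of $W$ on this leaf lie between $W(u)$ and $W(v)$. So some endpoint $e$ has $W(e)\ge W(t)>m/2$, and $e$ is a cut. It is not in an earlier piece, by $B_j$. It is not in piece $j+1$, where $W<m/2$. If it were beyond piece $j+1$, the leaf would contain that piece. By $B_{j+1}$, the minimum of $W$ there is below both $W(u)$ and $W(v)$, which is impossible. Hence $e$ is in piece $j$. □

Let $\Delta_j$ be the integral of $c^M\,d\xi$ over piece $j$, and let $\Xi_j$ be the value of $\Xi$ on that piece. On $A$, Lemma 7 gives $|\Delta_j|\le3\Xi_j$.

Take $j$ odd again, with piece $[a,b]$ and plateau $[p,q]$, and put $E_j=A\cap B_j\cap B_{j+1}$. On $E_j$ the cut $e$ maximizes $W$ over the piece, while $\mu$ is largest on the plateau. So $\xi(e)\ge\max\{\xi(p),\xi(q)\}$, and
$$\Delta_j=2\xi(e)-\xi(a)-\xi(b)\ \ge\ \Lambda_j:=2\max\{\xi(p),\xi(q)\}-\xi(a)-\xi(b).$$
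We always have $|\Lambda_j|\le3\Xi_j$. By Lemma 1(b), $\mathbf E\Lambda_j=\mathbf E|\xi(q)-\xi(p)|\ge\sqrt m/2$. Using Lemma 1(a) and (4),
$$\mathbf E[\Delta_j\mathbf 1_A]\ge\mathbf E\Lambda_j-6\,\mathbf E[\Xi_j\mathbf 1_{E_j^c}]\ge\frac{\sqrt m}2-C\sqrt{m\big(\varepsilon^3+\mathbf P(A^c)\big)}\ge\frac{\sqrt m}4,$$
for small $\varepsilon$ and large $l$. The same holds for even $j$. By (1),
$$\mathbf E\Delta\ge\frac{J\sqrt m}{8l}-\mathbf P(A^c)\ge\kappa\sqrt{J/l}.$$
This proves Theorem 1(b) for $d=1$.

## 6 Application to a classification tree with two or more features

This section uses the second feature to keep the search from stalling. A few rows of points cancel the column sums of the rows before them. The search is made to remove these rows, which exposes a split in the first feature. That split in turn exposes the next rows to be removed.

### 6.1 The distribution

The distribution is described by a matrix. A numerical entry is an expected number of training points, signed by their label. The entry $*$ stands for an expected $m$ points with fair labels. It counts as 0 in sums, and $-*=*$.

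Put $a_h=m(3/2)^h$ and $G_0=\begin{pmatrix}*\\ a_0\end{pmatrix}$. Given $G=G_{h-1}$, let $\lambda$ be its last row and $\gamma$ the row vector of its column sums. Let a bar denote reversal of the order of the columns. Define
$$G_h=\left(\begin{array}{cc|cc}G&0&0&-\bar G\\ \hline -\lambda&0&0&\bar\lambda\\ \lambda-\gamma&-a_h&a_h&\bar\gamma-\bar\lambda\\ 0&0&a_h&0\end{array}\right). \tag{5}$$

Two properties follow by induction.

- The last row of $G_h$ has the single nonzero entry $a_h$. All other rows sum to 0.
- For $h\ge1$, the two middle columns sum to $-a_h$ and $2a_h$. All other columns sum to 0.

Let $n_h$ be the expected number of points in $G_h$. Then $n_0=2m$, and the three new rows in (5) add at most $6a_{h-1}+3a_h=7a_h$. Therefore
$$n_h\le2^h\Big(2m+7m\sum_{i\ge1}(3/4)^i\Big)=23m2^h. \tag{6}$$
The ratio $3/2$ is chosen to lie between $\sqrt2$ and $2$. This makes $a_h$ outgrow the sampling noise of $G_h$, while the $*$ entries keep a constant share of the mass.

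Fix $H\ge0$, and choose $m$ so that $n_H=l$. A numerical entry $g$ in column $i$ and row $j$ of $G_H$ receives probability $|g|/l$ and the label $\operatorname{sign}g$. This probability is spread uniformly on
$$(i-1,i)\times(j-1,j)\times(1,2)^{d-2}.$$
A $*$ entry receives probability $m/l$, spread uniformly on $(i-1,i)\times(j-1,j)\times(0,1)^{d-2}$, with an independent fair label. There are $2^H$ such entries, so every classifier $c$ satisfies
$$l\,\mathbf E_{\mathbf P}f_c\ge2^Hm/2. \tag{7}$$

### 6.2 The planned tree

The *planned tree* splits $G_h$ along the vertical line in (5), and then splits each half along the horizontal line. This produces two copies of $G_{h-1}$, up to sign and reversal, which are treated recursively. It also produces two *remainders* of three rows each.

The nodes of this tree are called *boxes*. For $h\ge1$, the copies of $G_h$ and their halves are the *inner boxes of level $h$*. The *terminal boxes* are the $2^H$ copies of $G_0$ and the remainders. There are at most $3\cdot2^H$ of them.

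One split suffices to classify a remainder without error. For $h=1$, each remainder has a single label. For $h\ge2$, the nonzero parts of $-\lambda$ and $\lambda-\gamma$ are $(0,-a_{h-1})$ and $(a_{h-1},-a_{h-1})$, in the middle columns of $G$. So the only positive entry of the left remainder is to the left of all its negative entries. Likewise, the only negative entry of the right remainder is to the right of all its positive entries.

Call an inner box $B$ of level $h$ *good* if $\Xi(B)<a_{h-1}/8$, and *bad* otherwise.

**Lemma 8** *Every best split of a good box divides its training points as the planned split does, and has gain at least $m/2$.*

**Proof:** The values of $\mu(B\cap\{x_j\le t\})$ at successive grid lines are as follows, with the planned split in bold.

| $B$ | $j=1$ | $j=2$ |
|---|---|---|
| $G_h$ | $0,\dots,0,\boldsymbol{-a_h},a_h,\dots,a_h$ | $0,\dots,0,a_h$ |
| left half | $0,\dots,0,-a_h$ | $0,\dots,0,\boldsymbol{a_{h-1}},0,-a_h,-a_h$ |
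| right half | $0,2a_h,\dots,2a_h$ | $0,\dots,0,\boldsymbol{-a_{h-1}},0,a_h,2a_h$ |

Between grid lines the values are linear in $t$. For $j\ge3$ they move monotonically from 0 to $\mu(B)$. Changes of sign and reversals do not affect gains.

The planned split thus has population gain at least $a_{h-1}$, and gain above $3a_{h-1}/4$. Consider the two unit strips that adjoin it. Any split other than a parallel one within these strips has population gain 0, and so gain below $a_{h-1}/4$.

It remains to compare the splits within the strips. Inside $B$, each strip carries a single label and the two labels differ. After a change of sign, the first is $+1$ and the second is $-1$. For thresholds in the strips, $\mu(B\cap\{x_j\le t\})$ is then never below the interval $[0,\mu(B)]$. So at a best split, $W(B\cap\{x_j\le t\})$ must be above $[0,W(B)]$, and must be as large as possible. Moving the threshold from its planned position past any training point of the strips strictly lowers this sum. □

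### 6.3 The number of training errors

For a terminal box $B$, let $e(B)$ be the least number of errors on its training points that is attainable with at most one split.

**Lemma 9** *If $k\ge26\cdot2^H$, then*
$$l\,\mathbf E_{\mathcal S}f^M\le\sum_{B\text{ bad}}N(B)+\sum_{B\text{ terminal}}e(B).$$

**Proof:** Identify nodes with their sets of training points. Let $T$ be the planned tree with everything below a bad box removed. By Lemma 8, whenever the search splits an inner node of $T$, it does so as planned. Until $T$ is complete, a split of gain at least $m/2$ is always available. There are at most $l/2$ errors at the start, so by (6) the tree $T$ is complete within $l/m\le23\cdot2^H$ steps.

It remains to show that the splits outside $T$ gain at least the sum of the best gains of the terminal boxes of $T$. Each such box that is split contributes its best gain. Suppose that $u\ge1$ of them have positive best gain and are never split. Then the budget was exhausted, and the last $3\cdot2^H$ steps came after $T$ was complete. Each of these steps gained at least as much as any of the $u$ boxes would have. At most $3\cdot2^H-u$ of them were first splits of terminal boxes of $T$. The other steps make up for the $u$ unsplit boxes. □

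Assume now that $m\ge C_0\log d$, where $C_0$ is a large absolute constant. By Lemma 1(a) and (6), an inner box of level $h$ is bad with probability at most $Cd\exp(-\kappa m(9/8)^h)$. The inner boxes of one level have total expected count at most $2l$, and $\mathbf EN(B)^2\le4\nu(B)^2$. By Cauchy–Schwarz,
$$\mathbf E\sum_{B\text{ bad}}N(B)\le Cl\sqrt d\sum_{h\ge1}e^{-\kappa m(9/8)^h}\le Cle^{-\kappa m}\le C2^H. \tag{8}$$

Remainders have $e(B)=0$. Take a copy of $G_0$, say with positive numerical entry, and let $n$ be the number of training points in its $*$ entry. Consider these classifiers:

- the constant $+1$,
- the classifier that is $-1$ exactly when $x_2\le1$,
- for each $j\ge3$, the classifier that is $-1$ exactly when $x_j\le1/2$.

All are correct on the numerical entry. On the $*$ entry they make $(n-R_2)/2$, $(n+R_2)/2$ and $(n-R_j)/2$ errors respectively. Given $n$, the variables $R_2,\dots,R_d$ are independent sums of $n$ fair signs. Hence
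$$e(B)\le\tfrac12\big(n-\max\{0,R_2,\dots,R_d\}\big). \tag{9}$$
Since $\mathbf En=m$ and $\mathbf P(n\ge m/2)\ge1/2$, Lemma 1(c) gives
$$\mathbf Ee(B)\le m/2-\kappa\sqrt{m\log d}.$$

Combine this with (7), (8) and Lemma 9. If $k\ge26\cdot2^H$ and $C_0$ is large enough,
$$l\,\mathbf E\Delta\ge2^H\big(\kappa\sqrt{m\log d}-C\big)\ge\kappa\sqrt{2^H\,l\log d}. \tag{10}$$

Take the largest $H\ge0$ with $26\cdot2^H\le\min\{k,\ l/(C_0\log d)\}$. Then $m\ge C_0\log d$ by (6), and (10) gives $\mathbf E\Delta\ge\kappa\rho$.

If there is no such $H$, then $\rho\le C\min\{1,\sqrt{\log d/l}\}$. In that case let $X$ be uniform on $(0,1)^d$, with independent fair labels. Every classifier has expected error rate $1/2$. The right side of (9), with $n=l$, bounds the training errors after the first step. Lemma 1(c) again gives $\mathbf E\Delta\ge\kappa\rho$. This completes the proof of Theorem 1.

**Proof of Theorem 2:** The upper bounds come from Section 5.2 and from $L\le l$. For $d=1$ and $d=2$, Lemma 2 and Theorem 1(b) give $\mathbf EL\ge\kappa l\rho^2$, which is $\kappa l^{1/3}$ and $\kappa l$ respectively. For $d>2$, add constant coordinates to the example in the plane. □

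## 7 Application to a classification tree with binary features

The same matrix gives a lower bound in the setting of [1, sec. 8].

**Theorem 3** *If $d\ge\max\{2,\,4\log_2\min(k,l)\}$, there is a distribution on $\{0,1\}^d\times\{-1,1\}$ with*
$$\mathbf E\Delta\ge\kappa\min\{\sqrt{k\log d/l},\,1\}.$$

**Proof:** Choose $H$ as above, so that $2H\le d/2$. Draw an entry of $G_H$ and a label as before, and record these features:

- for $1\le i\le H$, whether the row is one of the rows of $G_{i-1}$;
- whether the entry is $*$;
- for $1\le i\le H$, whether the column lies in the image of the left half of $G_i$, in one of its copies;
- $d-2H-1$ further bits, which are independent and fair on $*$ entries and equal to 1 elsewhere.

Every planned split is available, and so are the splits that classify the remainders.

In an inner box of level $h$, every other feature has population gain 0. For the first two kinds this follows from the table in Lemma 8. A column feature with $i\ge h$ is either constant on the box or is the planned split. One with $i<h$ selects only columns whose sum in the box is 0. A further bit splits off only points with fair labels.

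Thus Lemma 8 still holds. Section 6.3 applies with $d-2H\ge d/2$ independent sums in (9). If there is no admissible $H$, use uniform features and independent fair labels as before. □

## 8 Conclusions

In the worst case, the greedy CT overfits less than the VC rate only when there is a single feature and the budget exceeds the order $l^{1/3}$. With two features, a distribution can lead the search through a linear number of improving splits, to an expected empirical error that is a constant below the Bayes error. Bounds based on the search can therefore improve on the VC rate for particular distributions, but for $d\ge2$ they cannot do so uniformly.

For $d\ge2$, Theorem 1 remains true if the search goes on to make splits of zero gain within its budget, since the lower bound used only an upper estimate of the training errors. For $d=1$ the stopping rule is essential. If $X$ has no atoms, two cuts isolate any misclassified point. A search that continues while some pair of cuts lowers the error therefore fits independent fair labels exactly, and has overfit $1/2$.

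I have not optimized the constants. The rate for a fixed distribution as $l$ grows, and the case of more than two labels, are not treated here.
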